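\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{\bf Double Probability Integral Transform Residuals under Arbitrary Designs and Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
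\maketitle

\begin{abstract}
Double probability integral transform (DPIT) residuals give QQ plots with a uniform reference line for regression models with discrete outcomes. Their justification is a central limit theorem at one point of the plot, for a fixed number $p$ of parameters, under a density condition that calls for a continuous covariate. We lift all three restrictions. We show that the whole residual process is approximately Gaussian conditionally on a slightly perturbed estimate, with a covariance that can be computed from the fitted model. For leverages of order $p/n$, and up to logarithmic factors, the approximation holds for $p=o(n^{1/2})$ when a continuous covariate spreads out the fitted probabilities, and the exponent $1/2$ cannot be raised. In binary, Poisson and ordinal regression it holds for $p=o(n^{1/3})$ with no condition on the distribution of the covariates, so that categorical designs and vanishing slopes are covered. The unconditional limit can then be non-Gaussian, but simultaneous bands computed from the fitted covariance keep their nominal level.
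\end{abstract}

\section{Introduction}

Counts, ordered ratings and binary indicators are commonly analyzed with parametric regression models, and the conclusions are only as reliable as the fit. A QQ plot of residuals is a natural check. It needs residuals with a known null distribution, and some idea of how far the plot can stray from the diagonal by chance.

\citet{yang2024} obtained such residuals by applying the probability integral transform twice. Theorem 2.1 of that paper shows that, under the true model, the empirical distribution function of the DPIT residuals is asymptotically normal at a fixed point $s$. Three questions are left open. First, a QQ plot is read as a whole, which requires uniformity in $s$. Second, the theorem assumes that the transformed outcome has a bounded density. This fails if all covariates are factors, as in the soldering data of that paper, and also if the continuous covariates have zero coefficients. Third, the number $p$ of parameters is fixed, whereas interactions quickly make it large.

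Several related results are available. \citet{kheifets2017} and \citet{ygn2026} derive null limits and bootstrap tests for statistics based on the nonrandomized transform of \citet{czado2009}, which differs from the DPIT. \citet{resin2026} study the double transform as a notion of calibration. For binary outcomes the DPIT process is a time change of the cumulative residual process of \citet{stute2002}, which \citet{tan2017} extend to $p^5/n\to0$ in single-index models. In linear models with continuous errors, \citet{mammen1996} shows that the residual empirical process acquires a bias when $p^2/n$ is not small. Chi-square tests with data-dependent cells usually assume that the cells converge. \citet{pollard1979} and \citet{delgado2026} point out that a random limiting partition is harmless if it is independent of the limiting residual process. We know of no limit theorem for DPIT residuals that allows ties, an ordering that does not converge, or growing $p$.

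In this paper we answer the three questions together. Section \ref{sec:method} defines the residual process in the presence of ties and states the main theorem, along with a simultaneous band. Section \ref{sec:examples} checks the conditions for continuous covariates, shows that the limit can be non-Gaussian, and shows that the exponent $1/2$ is optimal. Section \ref{sec:conc} concludes. The assumptions are collected in Appendix \ref{sec:add} and the proofs in Appendix \ref{sec:proofs}.

\section{The Residual Process}\label{sec:method}

Let $Y_1,\ldots,Y_n$ be independent outcomes with values in $\{0,1,\ldots\}$ or in $\{0,\ldots,k_{\max}\}$. The model is
\[
\Pr{}_\beta(Y_i=y)=f_i(y|\X_i\beta),\qquad \beta\in\R^p,
\]
with distribution functions $F_i$. Here $\X_i$ is a nonrandom $d\times p$ matrix and $d$ is fixed. A generalized linear model has $d=1$, and thresholds, dispersion or zero-inflation add further rows. Any parametric model with fixed $p$ has this form, with $\X_i$ the identity matrix. Everything except $d$ may change with $n$, and random covariates are handled by conditioning. Throughout, the model is correct with parameter $\beta_0$, and $\hat\beta$ is the maximum likelihood estimator. Let $\cI(\beta)$ be the Fisher information of the whole sample, and let
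\[
h=\max_i\|\X_i\cI(\beta_0)^{-1}\X_i^\top\|
\]
be the maximal leverage. In a balanced design, $h$ is of order $p/n$.

\subsection{DPIT Residuals}

We call a pair $c=(i,y)$ a \emph{cell}. Its \emph{level} and \emph{weight} are
\[
u_c(\beta)=F_i(y|\X_i\beta),\qquad w_c(\beta)=f_i(y|\X_i\beta)/n,
\]
except that a cell with $y=k_{\max}$ has level $1+F_i(0|\X_i\beta)$. Put $G_\beta(t)=\sum_cw_c(\beta)1\{u_c(\beta)\le t\}$ and $\hat u_i=u_{(i,Y_i)}(\hat\beta)$. The leave-one-out DPIT residuals of \citet{yang2024} are
\begin{equation}\label{eq:resid}
\hat r_i=\frac{nG_{\hat\beta}(\hat u_i)-F_i(Y_i|\X_i\hat\beta)}{n-1},
\qquad\text{so that}\qquad |\hat r_i-G_{\hat\beta}(\hat u_i)|\le\frac1{n-1}.
\end{equation}
The special level at $k_{\max}$ reproduces the altered residual that the same paper recommends for the top category. The statistic studied there is
\[
\hat R_n(s)=\frac1{\sqrt n}\sum_{i=1}^n\{1(\hat r_i\le s)-s\}.
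\]

\subsection{Handling Ties}

With categorical covariates, $G_{\hat\beta}$ can have large jumps, and the residuals cannot be uniform inside a jump. We therefore interpolate, applying the device of \citet{czado2009} to the second transform. Let $s\mapsto\phi_{s,\beta}(c)$ be the distribution function of the uniform law on $[G_\beta(u_c(\beta)-),G_\beta(u_c(\beta))]$. Then $\sum_cw_c(\beta)\phi_{s,\beta}(c)=s$, and we define
\[
R_n(s)=\frac1{\sqrt n}\sum_{i=1}^n\{\phi_{s,\hat\beta}(i,Y_i)-s\},\qquad 0\le s\le1.
\]
The process $R_n$ is continuous and involves no randomization. When $s$ is a value of $G_{\hat\beta}$, it equals $n^{-1/2}\sum_i[1\{G_{\hat\beta}(\hat u_i)\le s\}-s]$.

Let $\dot l_i(\beta)$ be the score of observation $i$. For bounded functions $a_1,a_2$ of the cells, put
\[
\Sigma_\beta(a_1,a_2)=\frac1n\sum_{i=1}^n\Cov_\beta\{a_1(i,Y_i),a_2(i,Y_i)\}-\frac1n\,m_\beta(a_1)^\top\cI(\beta)^{-1}m_\beta(a_2),
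\]
where $m_\beta(a)=\sum_i\E_\beta\{a(i,Y_i)\dot l_i(\beta)\}$. Let $\cN_\beta$ be the law on $C[0,1]$ of the centered Gaussian process with covariance $\Gamma_\beta(s,t)=\Sigma_\beta(\phi_{s,\beta},\phi_{t,\beta})$. One can simulate from $\cN_{\hat\beta}$ without refitting the model.

\subsection{Large Sample Properties}\label{sec:asym}

The assumptions involve a sequence $L=L_n\ge\log n$ that bounds the regularity constants. For the usual families with bounded linear predictors one can take $L=\log n$. Assumptions \ref{as:smooth}--\ref{as:mle} are regularity conditions on the likelihood and the estimator. Assumptions \ref{as:pfaff} and \ref{as:index} concern only the form of the distribution family.

Let $\omega_n$ be the largest mass that $G_{\hat\beta}$ gives to an interval of length $h$. Let $\rho$ be the bounded Lipschitz distance between laws on $C[0,1]$ with the supremum norm.

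\begin{theorem}\label{main}
There is a constant $C_0$, depending only on $d$ and on the constant $d_0$ in Assumption \ref{as:pfaff}, with the following property. Suppose that Assumptions \ref{as:smooth}--\ref{as:mle} hold, that $L^{C_0}\sqrt n\,h\to0$, and that one of the following is true:
\begin{enumerate}
\item[(a)] $L^{C_0}\sqrt n\,\omega_n\to0$ in probability;
\item[(b)] Assumptions \ref{as:pfaff} and \ref{as:index} hold and $L^{C_0}p^2h\to0$;
\item[(c)] Assumption \ref{as:pfaff} holds and $L^{C_0}p^8h\to0$.
\end{enumerate}
Then there is a random vector $\tilde\beta$, a function of the data and of independent Gaussian noise, such that
\begin{equation}\label{eq:main}
\rho\{\cL(R_n\mid\tilde\beta),\ \cN_{\hat\beta}\}\to0\quad\text{in probability}.
\end{equation}
If the largest jump of $G_{\hat\beta}$ is $o_P(n^{-1/2})$, as it is in case (a), then also $\sup_s|\hat R_n(s)-R_n(s)|\to0$ in probability.
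\end{theorem}

For $h\asymp p/n$ and up to powers of $L$, case (a) allows $p=o(n^{1/2})$; see Proposition \ref{prop:cont}. Case (b) allows $p=o(n^{1/3})$ in logistic, probit, Poisson and cumulative link models. Case (c) allows $p=o(n^{1/9})$, and adds the negative binomial model with unknown size and the zero-inflated Poisson model. In cases (b) and (c), nothing is assumed about how the covariates or the fitted probabilities are distributed. The vector $\tilde\beta$ is only a device of the proof, as the next result shows.

\begin{corollary}\label{cor}
Assume the conditions of Theorem \ref{main}.
\begin{enumerate}
\item[(i)] Let $0<\alpha<1$, and let $\hat q$ be the $(1-\alpha)$-quantile of the supremum norm under $\cN_{\hat\beta}$. If $\sup_s\Gamma_{\hat\beta}(s,s)$ is bounded away from zero in probability, then $\Pr\{\sup_s|R_n(s)|\le\hat q\}\to1-\alpha$.
\item[(ii)] If $\sup_t\{G_{\beta_0}(t+e_n)-G_{\beta_0}(t)\}\to0$ whenever $e_n\downarrow0$, then $\rho\{\cL(R_n),\cN_{\beta_0}\}\to0$.
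\end{enumerate}
\end{corollary}

Part (i) gives a simultaneous band around the diagonal. Part (ii) is the functional, growing-dimension version of the theorem of \citet{yang2024}. Indeed, $\Gamma_{\beta_0}(s,s)$ is the variance in that theorem, with averages over the design in place of expectations over the covariates. The assumptions there are high-level conditions on the transform, while ours are stated on the likelihood, so neither list formally contains the other. Appendix \ref{sec:add} discusses ours for the families considered in that paper.

The difficulty is that the cells are ordered by $\hat\beta$, and one cannot condition on $\hat\beta$ because it may determine the data. We condition on a noisy score instead, an idea taken from \citet{barber2022}. Lemma \ref{lem:cond} shows that noise of size about $\sqrt h$ per coordinate is enough, whatever the arithmetic structure of the design. Its proof combines a saddlepoint expansion with the Brascamp--Lieb inequality, as does \citet{katsevich2025} for densities. In place of a decay condition on characteristic functions, it uses a positivity argument like that of \citet{banaszczyk1993}. It remains to show that the noise hardly changes the ordering. For this we use a cube-counting argument in the manner of \citet{yomdin2004}, and the probability that a tuple is shattered, a quantity used in active learning by \citet{hanneke2012}.

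\section{Examples}\label{sec:examples}

\subsection{Continuous Covariates}

Condition (a) follows from a density condition of the kind used by \citet{yang2024}.

\begin{proposition}\label{prop:cont}
Suppose that the pairs $(\X_i,f_i)$ are i.i.d.\ with $\|\X_i\|\le n$, and that, with probability tending to one, they satisfy the conditions of Theorem \ref{main} other than (a)--(c). Let $\mathcal U$ be a nonrandom set of diameter at most one with $\Pr(\hat\beta\in\mathcal U)\to1$. Suppose that for each $\beta\in\mathcal U$ the law $\E G_\beta$ gives mass at most $L/n$ to every interval of length $1/n$. Then $\Pr(\omega_n\le L^Ch)\to1$, where $C$ depends only on $d$.
\end{proposition}

In logistic and Poisson regression, the condition on $\E G_\beta$ holds with $L$ of order $\log n$ if $\X_i\beta$ is bounded and has a bounded density, uniformly on $\mathcal U$. To see this, note that the derivative of a level in the linear predictor is, in modulus, at least a constant times $f_i(y|\cdot)$. Each $y$ therefore contributes a bounded density, and the values of $y$ beyond a multiple of $\log n$ have total probability below $1/n$.

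\subsection{Departure from Normality under Vanishing Slopes}

The conditioning in \eqref{eq:main} cannot be dropped, even if every covariate is continuous.

\begin{proposition}\label{prop:mix}
Consider logistic regression with an intercept and a covariate vector $X$ that is uniform on $[-\sqrt3,\sqrt3]^2$, and let $\beta_0=0$. Then $\hat R_n(1/4)$ converges in distribution to $\gamma(V)^{1/2}\xi$, where $V$ is uniform on the unit circle, $\xi$ is an independent standard normal variable, and
\[
\gamma(v)=\frac1{16}-\frac14\left|\E\{X1(v^\top X>0)\}\right|^2.
\]
This limit is not Gaussian.
\end{proposition}

Here the ordering of the observations never settles down, and the density condition of \citet{yang2024} fails. The band of Corollary \ref{cor}(i) remains valid.

\subsection{Limitation: Too Many Parameters}

Let $\mu$ be the logistic function. Consider $p$ strata of size $m=n/p$, with
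\begin{equation}\label{eq:strata}
\Pr(Y_{jk}=1)=\mu(\beta_j+x_k),\qquad x_k=k/m,\quad k=1,\ldots,m,\quad j=1,\ldots,p.
\end{equation}

\begin{proposition}\label{prop:sharp}
In model \eqref{eq:strata}, let $\beta_0=0$ and $p\le n/\log^2n$. Assumptions \ref{as:smooth}--\ref{as:index} hold with $L=\log n$, and $h\asymp p/n$ and $\omega_n=O_P(h)$. If $p/\sqrt n\to\infty$, there is $c>0$ such that both $\sup_s|R_n(s)|$ and $\sup_s|\hat R_n(s)|$ exceed $cp/\sqrt n$ with probability tending to one.
\end{proposition}

Thus \eqref{eq:main} holds in this model for $p\le\sqrt n/\log^{C_0+1}n$ and fails when $p/\sqrt n\to\infty$. Beyond that point, the QQ plot of a correct model departs from the diagonal by more than its sampling error.

\section{Conclusion}\label{sec:conc}

The DPIT residual process admits a feasible Gaussian approximation that is uniform in $s$, needs no continuous covariate, and allows the dimension to grow. The resulting band has the same form for continuous and categorical designs. Two gaps remain. We have not removed the logarithmic factors in case (a). We also do not claim that the exponents $1/3$ and $1/9$ are optimal, and we do not know whether $1/2$ can be reached for every design.

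\appendix

\section{Assumptions and Auxiliary Results}\label{sec:add}

\begin{assumption}\label{as:smooth}
For all $i$, all $y$ in the range of the outcome, and $|\eta-\X_i\beta_0|\le1/L$, we have $0<f_i(y|\eta)\le Le^{-y/L}$. On this ball, $\log f_i(y|\cdot)$ has continuous partial derivatives of orders one to four, bounded by $L(1+y)$.
\end{assumption}

\begin{assumption}\label{as:info}
The matrix $\cI(\beta_0)$ is nonsingular and $\sum_i\X_i^\top\X_i\preceq L\,\cI(\beta_0)$.
\end{assumption}

\begin{assumption}\label{as:mle}
With probability tending to one, $\hat\beta$ solves the score equation and $|\cI(\beta_0)^{1/2}(\hat\beta-\beta_0)|\le L\sqrt p$.
\end{assumption}

Assumption \ref{as:info} holds if the information on $\eta$ in each observation is at least $I/L$. Suppose that the linear predictors stay in a compact subset of the parameter domain. Then Assumptions \ref{as:smooth} and \ref{as:info} hold with $L=\log n$, for large $n$, in the logistic, probit, cumulative logit or probit, Poisson, negative binomial and zero-inflated Poisson models. For logistic and Poisson regression with $\max_i|\X_i\beta_0|\le M$ one can take $L=\log n+e^{C(1+M)}$, which is $n^{o(1)}$ for Gaussian linear predictors of bounded variance. Assumption \ref{as:mle} is automatic for concave log-likelihoods, as shown after Lemma \ref{lem:mle}.

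A \emph{Pfaffian chain} of length $r$ and degree $\alpha$ on $\R^e$ is a list of real analytic functions $g_1,\ldots,g_r$ such that each partial derivative of $g_j$ is a polynomial of degree at most $\alpha$ in $(x,g_1,\ldots,g_j)$. A polynomial of degree $D$ in $(x,g_1,\ldots,g_r)$ is a \emph{Pfaffian function} of degree $D$. These bounds are preserved by affine substitutions.

\begin{assumption}\label{as:pfaff}
Each $F_i(y|\cdot)$ is the restriction of a Pfaffian function on $\R^d$ of degree at most $L(1+y)$, whose chain has length and degree at most a fixed number $d_0$.
\end{assumption}

All the models listed above qualify. For the Poisson model the chain is $e^\eta,\ \exp(-e^\eta)$. For the negative binomial model with log mean $\eta_1$ and log size $\eta_2$, it is $g_1=e^{\eta_2}$, $g_2=\mu(\eta_1-\eta_2)$, $g_3=\log(1-g_2)$, $g_4=e^{g_1g_3}$. The logistic function is a chain by itself, and the normal density and distribution function form a chain.

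\begin{assumption}\label{as:index}
The levels have the form $u_{(i,y)}(\beta)=\Psi_y(v_y^\top\X_i\beta+o_{iy})$, with $v_y\in\R^d$, offsets $o_{iy}\in\R$, and $\Psi_y$ continuous and strictly increasing.
\end{assumption}

This holds for binary, Poisson and cumulative link models, and for the negative binomial model with known size.

Besides Bernstein's inequality and Sauer's lemma, we use the following results.
\begin{enumerate}
\item[(R1)] \citep[Theorem 2]{bblm2005} Let $\Xi$ be a function of independent variables, and let $\Xi^{(j)}$ be its value when the $j$th is replaced by an independent copy. For $q\ge2$, $\|\Xi-\E\Xi\|_q\le4\sqrt q\,\|\{\sum_j(\Xi-\Xi^{(j)})^2\}^{1/2}\|_q$.
\item[(R2)] \citep[Theorem 4.1]{tropp2012} For fixed symmetric $p\times p$ matrices $N_i$ and independent random signs, $\Pr(\|\sum_i\pm N_i\|>t)\le2p\exp\{-t^2/(2\|\sum_iN_i^2\|)\}$.
\item[(R3)] \citep{brascamp1976} If $v$ has density $e^{-U}$ on a convex set and $\nabla^2U\succeq I/2$, then $\Var(x^\top v)\le2|x|^2$.
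\item[(R4)] (Khovanskii's bound; \citealp[Corollary 3.3]{gabrielov2004}) Consider Pfaffian functions on $\R^e$ of degree at most $D$, with a common chain of length $r$ and degree $\alpha$. Their common zero set has at most $2^{r^2+1}\{2e(\alpha+D)\}^{e+r}$ connected components.
\item[(R5)] \citep[Theorem 7.6]{anthony1999} Let $g_1,\ldots,g_M$ be smooth on $\R^p$. Suppose that every common level set of at most $p$ of them has at most $B$ connected components. Then $(1\{g_l(\beta)\ge0\})_{l\le M}$ takes at most $B(M+1)^p$ values.
\item[(R6)] \citep[Section 11]{davydov1998} The supremum norm of a nonzero centered Gaussian element of $C[0,1]$ has a continuous distribution function that is strictly increasing on $[0,\infty)$.
\end{enumerate}

\section{Proofs}\label{sec:proofs}

\subsection{Notation}

We write $a\lesssim b$, or $a=O^*(b)$, if $|a|\le L^Cb$ for large $n$, where $C$ depends only on $d$ and $d_0$. Put $\delta=\sqrt n\,h$. Only finitely many exponents $C$ occur, and $C_0$ is chosen last. Hence any quantity $\lesssim\delta^{1/2}$ tends to zero, and the same holds for the powers of $p^2h$ and $p^8h$ that appear in cases (b) and (c). We abbreviate ``with probability tending to one'' as whp. Expectations are under $\beta_0$, and $w_c=w_c(\beta_0)$.

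Put $\theta=\cI(\beta_0)^{1/2}(\beta-\beta_0)$ and $A_i=\X_i\cI(\beta_0)^{-1/2}$. Let $\epsilon_i,\ddot\ell_i,\dddot\ell_i$ be the first three derivatives of $\log f_i(Y_i|\cdot)$ at $\X_i\beta_0$. Put $S_i=A_i^\top\epsilon_i$ and $S=\sum_iS_i$, so that $\E S=0$ and $\Cov(S)=I$.

Assumption \ref{as:smooth} has three consequences. First, $\E\exp\{(1+|\epsilon_i|)/\Lambda\}\le2$ for some $\Lambda\lesssim1$. Second, on the ball in that assumption, the derivatives of $f_i(y|\cdot)$ up to order four, multiplied by any fixed power of $1+y$, have absolute sum over $y$ that is $\lesssim1$. In particular the levels are Lipschitz in $\eta$ with constant $\lesssim1$. Third, there is an integer $1\le K\lesssim1$ with $\Pr(Y_i>K)\le n^{-2}$ for all $i$.

Together with Assumption \ref{as:info}, we obtain
\begin{equation}\label{eq:A}
\begin{gathered}
\|A_i\|^2\le h,\qquad |v|^2\lesssim\sum_i|A_iv|^2\le L|v|^2,\\
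\Big|\sum_iA_i^\top v_i\Big|^2\le L\sum_i|v_i|^2,\qquad \sum_i\|A_iA_j^\top\|^2\le dLh.
\end{gathered}
\end{equation}
Taking the trace of $\Cov(S)$ gives $p\lesssim nh$. Thus $n^{-1/2}\lesssim\sqrt h\le\sqrt{ph}\lesssim\delta$ and $p=o(\sqrt n)$.

For a bounded function $a$ of the cells, put $\|a\|_1=\sum_cw_c|a(c)|$, $m(a)=\sum_i\E\{a(i,Y_i)S_i\}$, and
\[
W(a)=\sum_iW_i,\qquad W_i=n^{-1/2}\{a(i,Y_i)-\E a(i,Y_i)-m(a)^\top S_i\}.
\]
When $a$ is random, it is substituted after the expectations are taken. For nonrandom $a$, the variable $W(a)$ is the residual of a projection on $S$. It is therefore uncorrelated with $S$, its covariance form is $\Sigma_{\beta_0}$, and
\begin{equation}\label{eq:var}
\Var\,W(a)+|m(a)|^2/n\le\sum_cw_ca(c)^2.
\end{equation}
Bounding the centering and projection terms of $W(a)$ and $W(\bar a)$ separately gives
\begin{equation}\label{eq:mono}
|W(a)|\le|W(\bar a)|+2\sqrt n\,\kappa+2\sqrt\kappa\,|S|\qquad\text{if }|a|\le\bar a\le1,\ \|\bar a\|_1\le\kappa.
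\end{equation}

Let $\mathfrak G$ be the set of centered Gaussian laws on $C[0,1]$ whose paths start at zero and whose increments over $[s,t]$ have variance at most $t-s$. By \eqref{eq:var}, applied at $\beta$, we have $\cN_\beta\in\mathfrak G$. By Kolmogorov's criterion, $\mathfrak G$ is compact. The covariance function determines the law and depends continuously on it. Hence two sequences in $\mathfrak G$ whose covariances are uniformly close are close in $\rho$.

\subsection{Expansion of the Estimator}

\begin{lemma}\label{lem:mle}
There is a nonrandom vector $b$ with $|b|\lesssim\delta$ such that, for any nonrandom set $\mathcal V$ of at most $\exp(L^3)$ unit vectors, whp
\[
\max_i|A_i\hat\theta|\lesssim\sqrt h,\qquad|\hat\theta-S|\lesssim\delta,\qquad\max_{v\in\mathcal V}|v^\top(\hat\theta-S-b)|\lesssim\sqrt h.
\]
\end{lemma}

\begin{proof}
Write $\xi\prec a$ if $\|\xi\|_q\lesssim a$ for $q=jL^3$ and every fixed $j$. This relation is preserved by products and by maxima of at most $\exp(L^3)$ variables, and it implies that $\xi\lesssim a$ whp. We have $\max_i(1+Y_i)\prec1$. By (R1) and \eqref{eq:A}, $v^\top S\prec|v|$ for nonrandom $v$. Therefore $\max_i|A_iS|\prec\sqrt h$ and $|S|\prec\sqrt p$.

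Let $N=\sum_iA_i^\top(\ddot\ell_i-\E\ddot\ell_i)A_i$. The squares of the summands add up to a matrix of norm $\prec h$, so symmetrization and (R2) give $\|N\|\prec\sqrt h$. Define
\[
Q(\theta)=N\theta+\tfrac12\sum_iA_i^\top\dddot\ell_i[A_i\theta,A_i\theta,\cdot\,].
\]
Then $Q(0)=0$, and by \eqref{eq:A},
\begin{equation}\label{eq:gradQ}
\|\nabla Q(\theta)\|\lesssim\|N\|+\max_i(1+Y_i)\max_i|A_i\theta|.
\end{equation}

Put $t=\max_i|A_i\hat\theta|$. Assumption \ref{as:mle} gives $t\lesssim\delta$ whp. A Taylor expansion of the score equation and \eqref{eq:A} then give
\[
\hat\theta=S+Q(\hat\theta)+O^*(t^2\sqrt p).
\]
Hence $|\hat\theta-S|\lesssim(\sqrt h+t)\sqrt p$, and so $t\lesssim\sqrt h+\delta(\sqrt h+t)$. It follows that $t\lesssim\sqrt h$ and $|\hat\theta-S|\lesssim\delta$. Using \eqref{eq:gradQ} again, we get $|\hat\theta-S-Q(S)|\lesssim\delta\sqrt h$.

Let $b=\E Q(S)$. By \eqref{eq:gradQ}, $|b|\lesssim\sqrt{ph}\lesssim\delta$. It remains to show that $\Xi=v^\top Q(S)$ satisfies $\Xi-\E\Xi\prec\sqrt h$ for each unit vector $v$. Replacing $Y_j$ by an independent copy changes the $j$th coefficients of $Q$, and it moves $S$ by $A_j^\top(\epsilon_j^*-\epsilon_j)$. Since $Q$ is quadratic, there is a variable $M\prec1$ such that, for all $j$,
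\[
|\Xi-\Xi^{(j)}|\le M\Big\{\sqrt h\,|A_jv|+|A_j\nabla Q(S)^\top v|+\sum_i\|A_iA_j^\top\|^2|A_iv|\Big\}.
\]
By \eqref{eq:A} and \eqref{eq:gradQ}, the squares of the first two terms have sum over $j$ that is $\prec h$. The symmetric matrix $(\|A_iA_j^\top\|^2)_{ij}$ has row sums, and hence norm, at most $dLh$. So the squares of the third term have sum $\lesssim h^2$. Now apply (R1).
\end{proof}

The bounds on $S$ and $N$ did not use Assumption \ref{as:mle}. They show that whp the Hessian of the log-likelihood is $\preceq-I/2$ on the ball $|\theta|\le L\sqrt p$, while $|S|<L\sqrt p/4$. The log-likelihood is then smaller on the boundary of the ball than at its center. If it is concave, Assumption \ref{as:mle} follows.

\subsection{Conditioning on a Noisy Score}

Let $Z$ be standard normal in $\R^p$ and independent of the data.

\begin{lemma}\label{lem:cond}
There is $0<\sigma\lesssim\sqrt h$ such that $\tilde S=S+\sigma Z$ has the following properties. Its total variation distance from $N(0,I)$ tends to zero. There are sets $\cG_n\subset\{z:\max_i|A_iz|\le L\sqrt h\}$ with $\Pr(\tilde S\in\cG_n)\to1$ such that, uniformly over $z\in\cG_n$ and $\|a\|_\infty\le KL^5$,
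\[
\E\{e^{W(a)}\mid\tilde S=z\}=\{1+o(1)\}\exp\{\Var\,W(a)/2\}.
\]
\end{lemma}

\begin{proof}
Write $W=W(a)$. Let $\varphi_\sigma$ be the $N(0,\sigma^2I)$ density, with $\varphi=\varphi_1$. Put $q_a(z)=\E\{e^W\varphi_\sigma(z-S)\}$, so that the conditional expectation is $q_a(z)/q_0(z)$. Let $D_1=\{v:\max_i|A_iv|\le L\sqrt h\}$, a set whose standard Gaussian measure tends to one. The value of $\sigma\lesssim\sqrt h$ is fixed in Step 3.

\emph{Step 1: local expansion.} For $z\in D_1$, write $\zeta=z+\ii v$. Evaluating a Gaussian integral and using Fubini's theorem, we get
\[
q_a(z)=\int H(v)\,dv,\qquad H(v)=(2\pi)^{-p}\exp(\sigma^2\zeta^\top\zeta/2-\zeta^\top z)\,\E\exp(W+\zeta^\top S).
\]
We have $|W_i|\le\gamma_i(1+|\epsilon_i|)$ with $\gamma_i=n^{-1/2}\{2KL^5+|A_im(a)|\}$. By \eqref{eq:A} and \eqref{eq:var}, $\max_i\gamma_i\lesssim\sqrt h$ and $\sum_i\gamma_i\lesssim\sqrt n$.

For $v\in D_1$, expand $\log\E\exp(W_i+\zeta^\top S_i)$ to third order and sum over $i$. The remainders total $O^*(nh^2)$. The third-order terms that contain some $W_i$ total $O^*(h\sum_i\gamma_i)=O^*(\delta)$. The second-order terms total $(\Var\,W+\zeta^\top\zeta)/2$, because $W$ and $S$ are uncorrelated. Also $\sigma^2|\zeta|^2\lesssim nh^2$ by \eqref{eq:A}. With the tensor $T=\sum_i\E S_i^{\otimes3}$, we conclude that
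\begin{equation}\label{eq:local}
H(v)=\varphi(z)\varphi(v)\exp\{\Var\,W/2+T[\zeta,\zeta,\zeta]/6+O^*(\delta)\},\qquad z,v\in D_1.
\end{equation}

\emph{Step 2: the cubic term.} Let $\tau=\sum_i\E(|S_i|^2S_i)$, and let $(S_j^*)$ be an independent copy of $(S_j)$. By \eqref{eq:A},
\[
\|T\|_F^2=\sum_{i,j}\E(S_i^\top S_j^*)^3\lesssim\sum_{i,j}\|A_iA_j^\top\|^3\lesssim\delta^2,\qquad|\tau|^2\lesssim nh^2=\delta^2.
\]
Let $z$ and $v$ be independent standard normal vectors. Each of $T[z,z,z]$, $T[z,z,v]$, $T[z,v,v]$ and $T[v,v,v]$ has second moment at most $6\|T\|_F^2+9|\tau|^2$. Thus $T[\zeta,\zeta,\zeta]\to0$ in probability. The matrix $T_z=T[z,\cdot,\cdot]$ satisfies $\E\|T_z\|_F^2=\|T\|_F^2$ and $\E(\mathrm{tr}\,T_z)^2=|\tau|^2$. Therefore
\[
\E_v\big|e^{T[\zeta,\zeta,\zeta]/6}\big|^2=e^{T[z,z,z]/3}\det(I+2T_z)^{-1/2}\to1
\]
in probability. By uniform integrability, $\E_v|e^{T[\zeta,\zeta,\zeta]/6}-1|\to0$ in probability. So there are sets $\cG_n\subset D_1$, not depending on $a$ and with Gaussian measure tending to one, on which this convergence is uniform. By \eqref{eq:local}, for $z\in\cG_n$ both $\int_{D_1}H$ and $\int_{D_1}|H|$ equal $\{1+o(1)\}\varphi(z)e^{\Var\,W/2}$.

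\emph{Step 3: the remaining frequencies.} Tilt the law of $Y_i$ by $\exp(W_i+z^\top S_i)$, and let $\chi_i$ be the characteristic function of $\epsilon_i$ under the tilted law. The tilt changes the covariance of $\epsilon_i$ by $O^*(\sqrt h)$ and keeps its fourth moment $\lesssim1$. Let $\Delta_i$ be the difference of two independent tilted copies of $\epsilon_i$, and put
\[
k_i(x)=\tfrac12\{1-|\chi_i(x)|^2\}=\tfrac12\E(1-\cos x^\top\Delta_i),\qquad g(v)=\exp\Big\{-\sum_ik_i(A_iv)\Big\}.
\]
Since $|\chi_i|\le e^{-k_i}$, we have $|H(v)|\le H(0)g(v)e^{-\sigma^2|v|^2/2}$. On $D_1$ we have $k_i(A_iv)\lesssim h$, so the two sides agree there up to a factor $\exp\{O^*(nh^2)\}$. It is therefore enough to show that $\nu(D_1^c)\to0$, where $\nu$ is the probability measure with density proportional to $g(v)e^{-\sigma^2|v|^2/2}$.

The function $g$ is the characteristic function of a compound Poisson vector $V$. Hence, for $x\in\R^p$,
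\begin{align*}
\int e^{x^\top v}g(v)e^{-\sigma^2|v|^2/2}dv&=\Big(\frac{2\pi}{\sigma^2}\Big)^{p/2}\E\exp\Big\{\frac{(x+\ii V)^\top(x+\ii V)}{2\sigma^2}\Big\}\\
&\le e^{|x|^2/(2\sigma^2)}\Big(\frac{2\pi}{\sigma^2}\Big)^{p/2}\E e^{-|V|^2/(2\sigma^2)},
\end{align*}
with equality at $x=0$. So under $\nu$, each coordinate of $A_iv$ is sub-Gaussian with variance parameter $h/\sigma^2$.

The Hessian $\nabla^2k_i(x)$ differs from the untilted $\Cov(\epsilon_i)$ by $O^*(\sqrt h+|x|^2)$. By \eqref{eq:A}, there is a fixed negative power $r$ of $L$ such that $-\nabla^2\log g\succeq I/2$ on $D_2=\{v:\max_i|A_iv|\le r\}$. Choose $\sigma=L\sqrt h/r$. Then $\nu(D_2^c)\le2nd\,e^{-L^2/(2d)}\to0$.

The set $D_2$ is convex and symmetric, and $g$ is even. Applying (R3) to the exponential tilts of $\nu(\cdot\mid D_2)$ shows that, under this law, each coordinate of $A_iv$ is sub-Gaussian with parameter $2h$. Hence $\nu(D_1^c\mid D_2)\le2nd\,e^{-L^2/(4d)}\to0$.

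We have shown that $q_a(z)=\{1+o(1)\}\varphi(z)e^{\Var\,W/2}$ on $\cG_n$. The case $a=0$ gives the total variation statement and $\Pr(\tilde S\in\cG_n)\to1$. Dividing $q_a$ by $q_0$ completes the proof.
\end{proof}

The function $a$ in Lemma \ref{lem:cond} may depend on $z$. Let $\cA$ be a finite class, possibly depending on $z\in\cG_n$, whose members satisfy $|a|\le1$ and $\|a\|_1\le\lambda^{-2}$ for some $\lambda\le KL^5$. By \eqref{eq:var}, $\E\{e^{\pm\lambda W(a)}\mid\tilde S=z\}\le2$ for large $n$. Jensen's inequality then gives
\begin{equation}\label{eq:max}
\E\Big\{\max_{a\in\cA}|W(a)|\ \Big|\ \tilde S=z\Big\}\le\frac{\log(4|\cA|)}{\lambda}.
\end{equation}

Put $\tilde\theta=\tilde S+b$, and let $\tilde\beta$ be the corresponding parameter. Define $\psi_{s,\beta}$ in the same way as $\phi_{s,\beta}$, with the levels $u_c(\beta)$ but the true weights $w_c$. It is nondecreasing in $s$, and $\|\psi_{s,\beta}\|_1=s$. Write $\hat\psi_s=\psi_{s,\hat\beta}$, $\tilde\psi_s=\psi_{s,\tilde\beta}$ and $\tilde R(s)=W(\tilde\psi_s)$. Let $\tilde\cN\in\mathfrak G$ have covariance $\Sigma_{\beta_0}(\tilde\psi_s,\tilde\psi_t)$.

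\begin{lemma}\label{lem:fclt}
In probability, $\rho\{\cL(\tilde R\mid\tilde\beta),\tilde\cN\}\to0$. In particular, $\tilde R$ is asymptotically equicontinuous in probability.
\end{lemma}

\begin{proof}
Since $\E|S|^2=p=o(\sqrt n)$, we may shrink $\cG_n$ so that $|S|/\sqrt n\to0$ in conditional probability, uniformly on $\cG_n$. Take any $z_n\in\cG_n$ and condition on $\tilde S=z_n$. By compactness of $\mathfrak G$, we may assume that $\tilde\cN$ converges. Lemma \ref{lem:cond} gives convergence of the moment generating functions, and hence of the finite-dimensional distributions.

For tightness, let $J=\lceil\log_2n\rceil$. Apply \eqref{eq:max} to the $2^j$ dyadic increments of generation $j$, with $\lambda=\min(2^{j/2},L^3)$. The sum over $j_0\le j\le J$ of the largest increments has expectation at most
\[
\sum_{j\ge j_0}(j+2)2^{-j/2}+O(1/L).
\]
By \eqref{eq:mono}, the oscillation inside an interval of generation $J$ exceeds the modulus of its increment by at most $2(1+|S|)/\sqrt n$. Dyadic chaining now gives tightness.
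\end{proof}

\subsection{Stability of the Ordering}

Let $k=\lceil\log n\rceil$. For $\varepsilon>0$, let $\cB$ be the convex set of vectors whose projection on the joint row space of any $k$ of the matrices $A_i$ has norm at most $\varepsilon$. Orthonormal bases of these spaces contain at most $kdn^k\le\exp(L^3)$ vectors in total. By Lemma \ref{lem:mle} and Gaussian tail bounds for $\sigma Z$, we can fix $\varepsilon$ with
\begin{equation}\label{eq:B}
n^{-1/2}\le\varepsilon\lesssim\sqrt h,\qquad\hat\theta-\tilde\theta\in\cB\quad\text{whp}.
\end{equation}
By Lemma \ref{lem:cond}, an event determined by $\tilde\theta$ holds whp if it does so when $\tilde\theta\sim N(b,I)$.

Call two cells $c,c'$ \emph{discordant} if the sign of $u_c-u_{c'}$, taken in $\{-1,0,1\}$, differs at $\hat\beta$ and $\tilde\beta$. Let $d_c$ be the total true weight of the cells discordant with $c$. The functions $\hat\psi_\cdot(c)$ and $\tilde\psi_\cdot(c)$ are uniform distribution functions whose endpoints differ by at most $d_c$. Therefore
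\begin{equation}\label{eq:shift}
\tilde\psi_{s-d_c}(c)\le\hat\psi_s(c)\le\tilde\psi_{s+d_c}(c),\qquad\int_0^1|\hat\psi_s(c)-\tilde\psi_s(c)|\,ds\le d_c.
\end{equation}

\begin{lemma}\label{lem:tube}
Under Assumption \ref{as:pfaff}, whp $\sup_s\|\hat\psi_s-\tilde\psi_s\|_1\lesssim h^{1/4}$.
\end{lemma}

\begin{proof}
Fix cells $(i,y)$ and $(j,y')$ with $y,y'\le K$. The difference $g$ of their levels depends on $\theta$ only through its projection $x\in\R^e$ on the row space of $A_i$ and $A_j$, where $e\le2d$. If $g$ is constant, the cells are not discordant. Otherwise, by \eqref{eq:B}, discordance forces the projection of $\tilde\theta$ to lie within $\varepsilon$ of $\mathcal Z=\{g=0\}$. We claim that this neighborhood has Gaussian probability $\lesssim\varepsilon$.

Tile $\R^e$ by unit cubes, and divide each into $N_0^e$ small cubes, where $N_0=\lceil1/\varepsilon\rceil$. Since $g$ is analytic, $\mathcal Z$ is a null set, so we may translate the grid until no vertex lies in $\mathcal Z$. If a small cube meets $\mathcal Z$, take a face of minimal dimension $l\ge1$ that meets $\mathcal Z$. The relative boundary of this face misses $\mathcal Z$. Hence its relative interior contains a whole connected component of the intersection of $\mathcal Z$ with the affine hull of the face.

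By (R4), each such intersection has $\lesssim1$ components. A unit cube meets at most $\binom el(N_0+1)^{e-l}$ grid flats of dimension $l$, and each face belongs to at most $2^e$ small cubes. So in each unit cube, $\lesssim N_0^{e-1}$ small cubes meet $\mathcal Z$, and their $\varepsilon$-neighborhoods have total volume $\lesssim\varepsilon$. Summing against the local maxima of the Gaussian density proves the claim.

Cells with $y>K$ have total weight at most $n^{-2}$. Markov's inequality thus gives $\sum_cw_cd_c\lesssim\sqrt h$ whp. The function $D(s)=\|\hat\psi_s-\tilde\psi_s\|_1$ is 2-Lipschitz and vanishes at $0$ and $1$. By \eqref{eq:shift}, $\sup D^2\le2\int_0^1D\le2\sum_cw_cd_c$.
\end{proof}

Under Assumption \ref{as:index}, for fixed $y$ the levels are ordered as the numbers $x_{iy}^\top\theta+o'_{iy}$, where $x_{iy}=A_i^\top v_y$ and the $o'_{iy}$ are constants. Let $\cH_y$ be the class of sets
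\begin{equation}\label{eq:half}
\{i:x_{iy}^\top\theta+o'_{iy}<t\},\qquad\theta\in\tilde\theta+\cB,\quad t\in\R.
\end{equation}
This class depends only on $\tilde\theta$.

\begin{lemma}\label{lem:net}
There is $\kappa\lesssim\sqrt h$ such that whp, for every $y\le K$, the class $\cH_y$ has a subclass of at most $n^k$ sets with the following property. Each member of $\cH_y$ differs from some member of the subclass in at most $\kappa n$ indices.
\end{lemma}

\begin{proof}
Fix $y$ and drop it from the notation. Suppose that $\cH$ shatters the distinct indices $i_1,\ldots,i_k$. The vectors $(x_{i_l}^\top\theta+o'_{i_l}-t)_{l\le k}$, with $(\theta,t)$ as in \eqref{eq:half}, form a convex set. After slightly decreasing $t$ where needed, we see that this set meets every open orthant. By the separation theorem, it contains the origin in its interior.

It follows that the differences $x_{i_l}-x_{i_1}$ span a space of dimension $k-1$, and that some $\theta\in\tilde\theta+\cB$ solves $(x_{i_l}-x_{i_1})^\top\theta=o'_{i_1}-o'_{i_l}$ for all $l$. These equations fix the projection of $\theta$ on that space at a nonrandom point. The projection of $\tilde\theta$ lies within $\varepsilon$ of this point, an event of Gaussian probability at most $\varepsilon^{k-1}$.

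Let $\pi$ be the fraction of tuples in $\{1,\ldots,n\}^k$ that have distinct entries and are shattered. Put $M=\lfloor\exp(-2)/\varepsilon\rfloor$. Under the Gaussian law, $\E(M^k\pi)\le\exp(-2k)/\varepsilon\le n^{-3/2}$. So whp $M^k\pi\le1/2$ for all $y\le K$.

On this event we use the sampling argument of \citet{dudley1978}. Put $\kappa=3k(\log n)/M$, and suppose that $n^k+1$ members of $\cH$ differ pairwise in more than $\kappa n$ indices. Draw $M$ indices independently and uniformly. With probability at least $1-n^{2k}\exp(-\kappa M)>1/2$, these members have distinct traces on the sample. With probability at least $1/2$, no $k$ sampled indices are shattered, and then Sauer's lemma allows at most $(M+1)^{k-1}\le n^k$ traces. This is a contradiction. Hence a maximal $\kappa n$-separated subclass has the required properties.
\end{proof}

\begin{lemma}\label{lem:compare}
In each of cases (a)--(c), $\sup_s\|\hat\psi_s-\tilde\psi_s\|_1\to0$ and $\sup_s|W(\hat\psi_s-\tilde\psi_s)|\to0$ in probability.
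\end{lemma}

\begin{proof}
\emph{Case (a).} By \eqref{eq:B}, $|A_i(\hat\theta-\tilde\theta)|\le\sqrt h\,\varepsilon\lesssim h$. So the fitted levels of discordant cells differ by $O^*(h)$. By Lemma \ref{lem:mle}, whp $w_c\le2w_c(\hat\beta)$ for all cells with $y\le K$. Hence $\max_cd_c\le\kappa$ for some $\kappa\lesssim\omega_n+n^{-2}$, and $\sqrt n\,\kappa\to0$ in probability.

By \eqref{eq:shift}, $|\hat\psi_s-\tilde\psi_s|\le\tilde\psi_{s+\kappa}-\tilde\psi_{s-\kappa}$, and the right side has mass at most $2\kappa$. This proves the first claim. The second follows from \eqref{eq:mono}, Lemma \ref{lem:fclt}, and $\kappa|S|^2=O_P(\kappa p)=o_P(1)$.

\emph{Preliminaries for (b) and (c).} The first claim is Lemma \ref{lem:tube}. Whp $\max_iY_i\le K$. On this event, if $|a|\le1$, then deleting the cells with $y>K$ or changing $a$ uniformly by $O(1/n)$ changes $W(a)$ by $O(n^{-1/2}+|S|/n)$. We make such changes freely.

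Each $\psi_{s,\beta}$ has the form $(1-\vartheta)1(u_c<t)+\vartheta1(u_c\le t)$, and $\vartheta$ may be rounded to a multiple of $1/n$. Finally, let $\cA$ be a nonrandom class with $|a|\le1$, $\|a\|_1\le\kappa$ and $\log|\cA|\le V$, where $V\ge p$. Bernstein's inequality and \eqref{eq:var} give, whp,
\begin{equation}\label{eq:bern}
\max_{a\in\cA}|W(a)|\lesssim\sqrt{V\kappa}+V/\sqrt n.
\end{equation}

\emph{Case (c).} Any $p$ of the functions $\pm(u_c-u_{c'})$ with $y,y'\le K$ have a common chain of length at most $2pd_0$. By (R4) and (R5), the logarithm of the number of orderings of these cells, ties included, is $\lesssim p^2$ as $\beta$ ranges over $\R^p$. Each ordering yields at most $n(K+1)$ pairs of threshold sets. So whp the modified differences $\hat\psi_s-\tilde\psi_s$ lie in a nonrandom class with $V\lesssim p^2$ and, by Lemma \ref{lem:tube}, $\kappa\lesssim h^{1/4}$. The bound \eqref{eq:bern} is then $\lesssim(p^8h)^{1/8}$.

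\emph{Case (b).} By \eqref{eq:B}, for each $y\le K$ the function $\hat\psi_s(\cdot,y)$ is a convex combination of the indicators of two members of $\cH_y$. Replace each by a nearest member of the subclass in Lemma \ref{lem:net}, and call the result $\check\psi_s$.

The sets in \eqref{eq:half}, with $\theta$ unrestricted, form a class of VC dimension at most $p+1$. Since $w_c\le1/n$, we can apply \eqref{eq:bern} to differences of their indicators, with $V\lesssim p$ and $\kappa\lesssim\sqrt h$. Summing over $y\le K$ gives
\[
\sup_s|W(\hat\psi_s-\check\psi_s)|\lesssim(p^2h)^{1/4}\quad\text{whp}.
\]
After rounding, the functions $\check\psi_s-\tilde\psi_s$ lie in a class that depends only on $\tilde\theta$ and has at most $(n+1)^{(2k+4)(K+1)}\le\exp(KL^3)$ members. By Lemmas \ref{lem:tube} and \ref{lem:net}, whp they have $\|\cdot\|_1\lesssim h^{1/4}$, which is less than $(KL^5)^{-2}$ for large $n$. Apply \eqref{eq:max} with $\lambda=KL^5$ to the members of the class that satisfy this last bound. It gives $\sup_s|W(\check\psi_s-\tilde\psi_s)|=O_P(L^{-2})$.
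\end{proof}

\subsection{Proofs of Theorem \ref{main} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{main}]
Write $\hat\phi_s=\phi_{s,\hat\beta}$. By Taylor's theorem and Lemma \ref{lem:mle}, whp and uniformly over $|a|\le1$,
\[
\sqrt n\sum_c\{w_c(\hat\beta)-w_c\}a(c)=n^{-1/2}m(a)^\top\hat\theta+O^*(\sqrt n\,h)=n^{-1/2}m(a)^\top S+O^*(\delta).
\]
Since $\sum_cw_c(\hat\beta)\hat\phi_s(c)=s$, this gives $R_n(s)=W(\hat\phi_s)+O^*(\delta)$ uniformly in $s$.

The functions $\hat\phi_s$ and $\hat\psi_t$ all threshold the same levels, so any two of them are pointwise comparable. All weights are positive, and therefore $\hat\phi_s=\hat\psi_{t(s)}$ with $t(s)=\|\hat\phi_s\|_1$. Moreover $|t(s)-s|\le\sum_c|w_c(\hat\beta)-w_c|\lesssim\sqrt h$. By Lemmas \ref{lem:compare} and \ref{lem:fclt},
\[
R_n(s)=\tilde R\{t(s)\}+o_P(1)=\tilde R(s)+o_P(1)
\]
uniformly in $s$. Thus $\rho\{\cL(R_n\mid\tilde\beta),\tilde\cN\}\to0$ in probability.

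We next compare $\tilde\cN$ with $\cN_{\hat\beta}$. Work in the coordinates $\theta$ and take $|a_1|,|a_2|\le1$. By Lemma \ref{lem:mle} and \eqref{eq:A}, passing from $\beta_0$ to $\hat\beta$ changes each of the following by $O^*(\sqrt h)$: the covariances in the definition of $\Sigma_\beta$, the vectors $n^{-1/2}m_\beta(a_j)$, and the information matrix in operator norm. So $\Sigma_{\hat\beta}(a_1,a_2)=\Sigma_{\beta_0}(a_1,a_2)+O^*(\sqrt h)$.

Also $\sup_s\|\hat\phi_s-\tilde\psi_s\|_1\to0$ in probability. By \eqref{eq:var} and the Cauchy--Schwarz inequality, the covariances of $\cN_{\hat\beta}$ and $\tilde\cN$ are uniformly close. Both laws lie in $\mathfrak G$, so $\rho(\cN_{\hat\beta},\tilde\cN)\to0$ in probability. This proves \eqref{eq:main}.

For the last claim, let $j_n$ be $2/n$ plus the largest jump of $G_{\hat\beta}$. By \eqref{eq:resid},
\[
\hat\phi_{s-j_n}(i,Y_i)\le1(\hat r_i\le s)\le\hat\phi_{s+j_n}(i,Y_i).
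\]
So $\sup_s|\hat R_n(s)-R_n(s)|$ is at most $\sqrt n\,j_n$ plus the modulus of continuity of $R_n$ at $j_n$. Both tend to zero in probability.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) For $v>0$, the laws in $\mathfrak G$ with maximal variance at least $v$ form a compact set. By (R6), the quantile of the supremum norm is continuous on this set, and the distribution functions of the norm are equicontinuous. So $\hat q-\tilde q\to0$ in probability, where $\tilde q$ is the quantile under $\tilde\cN$. As $\tilde q$ is a function of $\tilde\beta$, the preceding proof gives
\[
\Pr\{\sup_s|R_n(s)|\le\tilde q\pm e\mid\tilde\beta\}=1-\alpha+o_P(1)
\]
for any $e=e_n\to0$. Choose $e_n$ so that $|\hat q-\tilde q|\le e_n$ whp, and take expectations.

(ii) The levels at $\hat\beta$ and $\beta_0$ differ by $O^*(\sqrt h)$. By the hypothesis on $G_{\beta_0}$, the discordant weights between these two orderings tend to zero uniformly. As in \eqref{eq:shift}, $\sup_s\|\hat\psi_s-\phi_{s,\beta_0}\|_1\to0$ in probability. The covariance comparison above gives $\rho(\cN_{\hat\beta},\cN_{\beta_0})\to0$ in probability. Now average \eqref{eq:main} over $\tilde\beta$.
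\end{proof}

\subsection{Proofs for Section \ref{sec:examples}}

\begin{proof}[Proof of Proposition \ref{prop:cont}]
Take an $n^{-4}$-net of $\mathcal U$ with at most $(3n^4)^p$ points, and cover $[0,2]$ by at most $2n+1$ intervals of length $p/n$. For a net point $\beta$, the $G_\beta$-mass of one interval, multiplied by $n$, is a sum of independent $[0,1]$-valued variables with total mean at most $Lp$. By Chernoff's bound it exceeds $12Lp$ with probability at most $e^{-10Lp}$. So whp all these masses are at most $12Lp/n$.

Moving from $\hat\beta$ to the nearest net point changes each level, and the weights in total, by less than $1/n$. Since $p\lesssim nh$, an interval of length $h+2/n$ is covered by $\lesssim nh/p$ of the intervals. Hence $\omega_n\lesssim h$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mix}]
Case (b) applies conditionally on the covariates, with $p=3$ and $h\asymp1/n$. Almost surely no three covariate vectors are collinear, so whp the jumps of $G_{\hat\beta}$ are at most $2/n$. The estimated slope, multiplied by $\sqrt n$, is asymptotically $N(0,4I)$. Its direction $\hat V$ is therefore asymptotically uniform.

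All fitted probabilities tend to $1/2$. Hence $\hat\phi_{1/4}$ selects the cells $(i,0)$ for the $n/2+o_P(n)$ observations with the largest values of $\hat V^\top X_i$. The uniform law of large numbers over half-planes and the symmetry of $X$ give
\[
\Gamma_{\hat\beta}(\tfrac14,\tfrac14)=\tfrac18-\tfrac14\Big[\tfrac14+\big|\E\{X1(v^\top X>0)\}\big|^2\Big]_{v=\hat V}+o_P(1)=\gamma(\hat V)+o_P(1).
\]
The stated limit follows from Theorem \ref{main}. The continuous function $\gamma$ equals $1/64$ on the axes and $1/48$ on the diagonals. So $\gamma(V)$ is not constant, and the limit has kurtosis greater than three.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
The information matrix is a multiple of the identity of order $m$, so $h\asymp1/m$. The estimate $\hat\beta_j$ solves $m^{-1}\sum_k\mu(\hat\beta_j+x_k)=\bar Y_j$, where $\bar Y_j$ is the stratum mean. Since $m\ge\log^2n$, Hoeffding's inequality gives $\max_j|\hat\beta_j|\le1$ whp. On this event $|\hat\beta_j|\le C|\bar Y_j-\E\bar Y_j|$, which yields Assumption \ref{as:mle}. The other assumptions are immediate. Within a stratum the fitted levels are at least a constant times $1/m$ apart, so $\omega_n=O(1/m)$ on the same event.

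Define $\Phi$ on $(0,1)$ by
\[
\Phi\Big\{m^{-1}\sum_k\mu(\alpha+x_k)\Big\}=m^{-1}\sum_kx_k\mu(\alpha+x_k),\qquad\alpha\in\R,
\]
and extend it to $[0,1]$ by continuity. Its derivative is the mean of the $x_k$ under weights proportional to $\mu'(\alpha+x_k)$, so it lies in $[0,1]$. The derivative of this mean in $\alpha$ is $-2$ times the weighted covariance of $x_k$ and $\mu(\alpha+x_k)$. That quantity is negative, and it is bounded away from zero for $|\alpha|\le1$, uniformly in $m\ge2$. Thus $\Phi$ is concave, and for some $c_1>0$ it lies below its tangent at $\E\bar Y_j$ by at least $c_1(t-\E\bar Y_j)^2$ at every $t\in[0,1]$.

The variables $T_j=\sum_kx_kY_{jk}-m\Phi(\bar Y_j)$ are independent, and for some $c_2>0$,
\[
\E T_j=m\{\Phi(\E\bar Y_j)-\E\Phi(\bar Y_j)\}\ge c_1m\Var(\bar Y_j)\ge c_2,\qquad\Var(T_j)\le m.
\]
Hence $\sum_jT_j\ge c_2p-O_P(\sqrt n)$.

Put $\hat\eta_{jk}=\hat\beta_j+x_k$, which lies in $[-1,2]$ whp. The raw residuals sum to zero in each stratum, so
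\[
\sum_jT_j=\sum_{j,k}(\hat\eta_{jk}+1)\{Y_{jk}-\mu(\hat\eta_{jk})\}=-\sqrt n\int_{-1}^2R_n\big[G_{\hat\beta}\{1-\mu(t)\}\big]\,dt.
\]
This proves the claim for $R_n$.

Finally, \eqref{eq:resid} and $G_{\hat\beta}(\hat u_i)\le F_i(Y_i|\X_i\hat\beta)$ give $\hat r_i\le G_{\hat\beta}(\hat u_i)$. If $s$ is a value of $G_{\hat\beta}$, then $R_n(s)$ and $\hat R_n(s)$ differ only through the observations with $s<G_{\hat\beta}(\hat u_i)\le s+1/(n-1)$. Their cells have total fitted weight at most $1/(n-1)$, and each has weight of order $1/n$. There are thus $O(1)$ of them, and the same lower bound holds for $\hat R_n$.
\end{proof}

\end{document}
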